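# Amplifying Style, Forgetting Semantics: Sharp Limits on Retention under Reinforcement Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Does reinforcement fine-tuning (RFT) keep its retention advantage over supervised fine-tuning (SFT) when the initial policy is only *nearly* free of style preferences? Liang et al. (2026) proved that, in a linear-softmax classification model, population RFT forgets nothing from an exactly symmetric checkpoint. We determine how far this guarantee extends. Over checkpoints within distance $\varepsilon$ of the symmetric one, the worst-case forgetting of RFT is $\Theta(1/\log(1/\varepsilon))$. From an explicit perfectly fitted checkpoint, its forgetting is $\Theta(\tau^{-1/3})$ at every training time $\tau\gtrsim\log^3(1/\varepsilon)$, with constants independent of $\varepsilon$. The separation can then reverse: SFT forgets less than RFT by an arbitrarily large factor, even for teachers covered by the original theorem. Action sampling triggers the same instability from the exactly symmetric checkpoint. For REINFORCE with step size $\eta$, we derive a limit law for the forgetting and show that it reaches $\log^{-2-o(1)}(1/\eta)$.

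## 1 Introduction

Adapting a model to a new task can damage its performance on earlier ones, and RFT is often reported to do less damage than SFT. Proposed explanations include a bias toward small KL displacement (Shenfeld et al., 2026) and the difference between forward and reverse KL objectives (Balasubramanian and Kasiviswanathan, 2026).

Liang et al. (2026) explain the gap through *style*, the choice among equally correct answers. In their model, imitating a teacher's style tilts the decision boundary of SFT. Population RFT keeps the tokens of each class tied and has zero error forever. This guarantee assumes exact ties at initialization and exact gradients. The authors note that sampled actions break the ties, but they do not analyze the resulting trajectory.

Policy gradient is known to amplify differences between equally rewarded outputs (Sinha et al., 2026; Lochab et al., 2026; Li et al., 2026). Such amplification need not cause errors, because the reward also pushes a misplaced boundary back. This leads to our question:

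<p align="center"><i>Does an almost symmetric policy forget almost nothing under RFT, and at what rate?</i></p>

We answer it within the original model, for every class size and every nonzero mean of the new task. Our contributions are:

- **An instability driven by the task mean.** RFT amplifies style exponentially in the semantic margin it gains. For almost every perturbation, this produces semantic error (Theorem 1).
- **A sharp retention bound.** The best guarantee for an $\varepsilon$-symmetric checkpoint is of order $1/\log(1/\varepsilon)$. In our example, reducing $\varepsilon$ delays forgetting but does not change its late-time order. One arbitrarily short SFT step can create such a checkpoint (Theorem 2).
- **A reversed separation.** From a common perfectly fitted checkpoint, SFT with a nonuniform teacher can retain the old task much better than RFT (Theorem 3).
- **A limit law under sampling.** From the exactly symmetric checkpoint, REINFORCE admits no time-uniform forgetting bound polynomial in its step size. An old task at polylogarithmic distance falls to chance accuracy (Theorem 4).

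The theorems of Liang et al. are consistent with all of this. Our results show that their exact-symmetry and exact-gradient hypotheses are essential.

**Additional related work** is discussed in Appendix A.

## 2 Preliminaries

### 2.1 Problem setup

We use the model of Liang et al. (2026).

**Semantic classes.** The vocabulary consists of classes $\mathcal A_0,\mathcal A_1$, each with $M\ge2$ tokens. Set $s_a=1$ on $\mathcal A_1$ and $s_a=-1$ on $\mathcal A_0$. For a unit vector $u\in\mathbb R^p$, the correct class of a prompt $x$ is $\mathbf 1\{\langle u,x\rangle>0\}$. The reward $R(a,x)$ is $1$ for tokens of that class and $0$ otherwise.

**Tasks.** Task $t\in\{1,2\}$ has prompts $x\sim N(\mu_t,I_p)$ with $\mu_t\perp u$. We assume $m:=|\mu_2|>0$ and write
$$n=\mu_2/m,\qquad z=\langle u,x\rangle,\qquad \xi=x-zu,\qquad y=\langle n,x\rangle .$$
Under either task, $z\sim N(0,1)$ is independent of $\xi$. Components along $u$ are called *on-axis*. The task-2 teacher picks a token $a$ of the correct class with probability $\rho(a)$, where $\rho$ sums to one on each class.

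**Policy.** A matrix $W$ with rows $\mathbf w_a$ defines $\pi_W(\cdot\mid x)=\operatorname{softmax}(Wx)$. Let $P_0,P_1$ be the class probabilities, $P_\star$ the probability of the correct class, and $D_W=\log(P_1/P_0)$. The *style channel* $\beta$ is obtained by subtracting from each row its class mean.

*Notation.* Expectation under task $t$ is $\mathbb E_t$, and $\mathbb E=\mathbb E_2$ for prompts. Parameter matrices carry the Frobenius norm. The standard normal density and distribution function are $\phi$ and $\Phi$. We put $\ell(t)=1/(1+e^t)$ and $f=-\ell'$, so that $f$ is even and decreasing on $[0,\infty)$.

Positive constants $c,C$, and those implicit in $\asymp$, may depend on the fixed data of a statement. They never depend on $\varepsilon$, the step size $\eta$, or the step index $k$.

### 2.2 Learning rules

Population RFT and population SFT are gradient descent on, respectively,
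$$J(W)=\mathbb E[1-P_\star]=\mathbb E\,\ell(\operatorname{sign}(z)D_W),\qquad F(W)=\mathbb E[-\log\pi_W(a\mid x)],$$
where $a$ is the teacher's token. Throughout, $0<\eta\le 1/(2(1+m^2))$. The $k$th iterate is $W_k$, and $\tau_k=k\eta$ is the training time.

Sampled SFT uses a fresh prompt and demonstration at each step. REINFORCE (Williams, 1992) uses a fresh prompt and a fixed number $K\ge1$ of independent actions $a_i\sim\pi_{W_k}(\cdot\mid x)$:
$$W_{k+1}=W_k+\frac\eta K\sum_{i=1}^K R(a_i,x)\bigl(e_{a_i}-\pi_{W_k}(\cdot\mid x)\bigr)x^\top. \tag{1}$$
The increment has conditional mean $-\eta\nabla J(W_k)$.

### 2.3 Continual learning

The policy predicts the class of its highest-scoring token, with ties resolved to class $0$. Let $\mathcal L_t(W)$ be its error probability on task $t$. When training on task 2 starts from a perfect fit of task 1, forgetting equals $\mathcal L_1(W_k)$.

Let $S(\gamma)$ have rows $s_a\gamma u/2$. Up to a common shift of the rows, these matrices with $\gamma>0$ are exactly the perfectly fitted checkpoints with $\beta=0$. Fix $\gamma_0>0$. By Theorems 1 and 2 of Liang et al., population RFT from $S(\gamma_0)$ follows the *symmetric path* $S(\gamma_k)$, where
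$$\gamma_{k+1}=\gamma_k+\frac{2\eta}{M}g(\gamma_k),\qquad g(\gamma)=\mathbb E\bigl[|z|f(\gamma z)\bigr]. \tag{2}$$
Their Theorem 3 contrasts the zero error of this path with SFT. From the same start, SFT has positive error on an initial time interval whenever
$$\Delta_\rho:=\max_{\mathcal A_1}\rho-\max_{\mathcal A_0}\rho>0 .$$

## 3 Main Results

We first linearize RFT around the symmetric path. We then follow a perturbation through the nonlinear regime, compare the outcome with SFT, and replace the perturbation by sampling noise.

### 3.1 The style channel: RFT amplifies

Let $\mathcal V\subset\mathbb R^{2M}$ consist of the vectors that sum to zero on each class. For $v\in\mathcal V$, let $U(v)$ have rows $v_a(n+s_au)/\sqrt2$. The map $U$ is an isometry onto a subspace $\mathcal U$. Define
$$\mathcal E(v)=\frac1{2\sqrt\pi}\,\mathbb E_1\Bigl|\max_{a\in\mathcal A_1}v_ay-\max_{a\in\mathcal A_0}v_ay\Bigr|,\qquad \Gamma_k=\prod_{j<k}\Bigl(1+\frac m2(\gamma_{j+1}-\gamma_j)\Bigr).$$
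We have $\mathcal E(v)>0$ whenever the two class maxima of $v$ differ, hence for almost every $v$.

**Theorem 1 (Style instability).**

(i) *(Amplification)* The Jacobians $A_k=I-\eta\nabla^2J(S(\gamma_k))$ are diagonal in a common orthonormal basis. On $\mathcal U$ they act as multiplication by $\Gamma_{k+1}/\Gamma_k$. Their eigenvalues on $\mathcal U^\perp$ lie in $[1/2,1]$. Moreover, $\Gamma_k\asymp e^{m\gamma_k/2}$.

(ii) *(Semantic error)* Fix a matrix $V$, and let $U(v)$ be its projection onto $\mathcal U$. Run population RFT from $S(\gamma_0)+\varepsilon V$. If $\varepsilon\to0$ and $k=k(\varepsilon)$ satisfies $\tau_k\to\infty$ and $\varepsilon\Gamma_k\gamma_k\to0$, then
$$\mathcal L_1(W_k)=\bigl(\mathcal E(v)+o(1)\bigr)\frac{\varepsilon\Gamma_k}{\gamma_k}.$$

The proof is in Appendix C.1.

The task mean couples the on-axis and off-axis parts of a style preference, so that each increases the other. Since $\gamma_k\asymp(1+\tau_k)^{1/3}$, a perturbation grows like $\exp(\Theta(\tau^{1/3}))$.

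### 3.2 From instability to lasting semantic error

The linearization does not show whether the reward later repairs the boundary. To settle this, fix $a_*\in\mathcal A_1$ and define a unit vector $v_*\in\mathcal V$ by
$$v_{*,a_*}=-\sqrt{\tfrac{M-1}M},\qquad v_{*,a}=\tfrac1{\sqrt{M(M-1)}}\ \ (a\in\mathcal A_1\setminus\{a_*\}),\qquad v_{*,a}=0\ \ (a\in\mathcal A_0).$$
Let $\mathcal H=\{s\,h_1^\top+v_*h_2^\top:\ h_1,h_2\in\operatorname{span}(u,n)\}$.

**Theorem 2 (Sharp retention bound for RFT).** The following hold for population RFT and all sufficiently small $\varepsilon>0$.

(i) *(Upper bound)* If $\|W_0-S(\gamma_0)\|\le\varepsilon$, then
$$\sup_{k\ge0}\mathcal L_1(W_k)\le\frac C{\log(1/\varepsilon)}.$$

(ii) *(Lasting error)* Fix $V\in\mathcal H$ with $\langle V,U(v_*)\rangle>0$, and let $W_0=S(\gamma_0)+\varepsilon V$. Then
$$c\,\tau_k^{-1/3}\le\mathcal L_1(W_k)\le C\,\tau_k^{-1/3}\qquad\text{whenever }\tau_k\ge C\log^3(1/\varepsilon).$$
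In particular, the bound in (i) is attained up to a constant factor.

The proof is in Appendix C.2.

Two choices of $V$ are of particular interest.

1. *A perfectly fitted checkpoint.* Take
$$W^\varepsilon=S(\gamma_0)+\varepsilon v_*u^\top. \tag{3}$$
For small $\varepsilon$, it has zero error on both tasks and no off-axis weight at all.

2. *An SFT warm-up.* Suppose $\rho-1/M$ is a positive multiple of $v_*$, as in the two-task numerical example of Liang et al. One population SFT step of size $\varepsilon$ gives $V=-\nabla F(S(\gamma_0))\in\mathcal H$. By their Theorem 2(ii), its style rows are $(\rho(a)-1/M)(\mu_2/2+u/\sqrt{2\pi})$. Part (ii) therefore applies to the RFT stage that follows, however short the warm-up was.

The proof also explains why the error lasts. At a given on-axis weight norm, some policies with a tilted boundary earn more expected reward than the symmetric policy. RFT acquires this gain and keeps it. Along our trajectory, the gain is impossible without the tilt.

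### 3.3 Reversing the separation

Call a teacher *balanced* if $\rho>0$ and its values on $\mathcal A_0$ are a permutation of its values on $\mathcal A_1$. Such a teacher may have arbitrarily strong style preferences. For any teacher, let $d_\rho=\max_a|\rho(a)-1/M|$.

**Theorem 3 (SFT can retain better than RFT).** Run both population methods from (3), with $\varepsilon>0$ sufficiently small.

(i) *(Balanced teachers)* For a balanced teacher,
$$\sup_k\mathcal L_1(W_k^{\rm SFT})\le C\varepsilon,\qquad \sup_k\mathcal L_1(W_k^{\rm RFT})\ge \frac c{\log(1/\varepsilon)} .$$

(ii) *(Mild teachers)* For every teacher with $d_\rho\le1/(2M)$,
$$\limsup_{k\to\infty}\frac{\mathcal L_1(W_k^{\rm SFT})}{\mathcal L_1(W_k^{\rm RFT})}\le C\,d_\rho .$$
Here neither $C$ nor the admissible range of $\varepsilon$ depends on the teacher.

The proof is in Appendix C.3.

There are teachers with $\Delta_\rho>0$ and arbitrarily small $d_\rho$. For such a teacher, RFT has zero error when $\varepsilon=0$. For every small $\varepsilon>0$, it is eventually worse than SFT by a factor of order at least $1/d_\rho$.

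### 3.4 Finite-sample forgetting from an exactly symmetric checkpoint

Let $Z$ be a standard Gaussian vector in $\mathcal V$, and set
$$C_M=\frac{6\log2}{M}\sqrt{\frac2\pi},\qquad 
\sigma_K^2=\frac1{8K}\int_{\gamma_0}^\infty e^{-m(\gamma-\gamma_0)}\,\frac{\mathbb E[\ell(-\gamma|z|)(y+|z|)^2]}{g(\gamma)}\,d\gamma .$$

**Theorem 4 (Forgetting under sampling).** Let $W_0=S(\gamma_0)$ and $\eta\to0$.

(i) *(Limit law)* If $k=k(\eta)$ satisfies $\tau_k\to\infty$ and $\sqrt\eta\,\Gamma_k\gamma_k\to0$, then REINFORCE satisfies
$$\frac{\gamma_k}{\sqrt\eta\,\Gamma_k}\,\mathcal L_1(W_k)\ \xrightarrow{\ d\ }\ \sigma_K\,\mathcal E(Z).$$
The limit is almost surely positive.

(ii) *(Size of the forgetting)* For every $\alpha>2$ there is $k=k(\eta)$, with $\tau_k\sim\log^3(1/\eta)/(C_Mm^3)$, such that REINFORCE satisfies
$$\mathbb P\bigl(\mathcal L_1(W_k)\ge\log^{-\alpha}(1/\eta)\bigr)\to1 .$$
If the old mean is instead $\mu_1=\pm\log^\alpha(1/\eta)\,n$, then $\mathcal L_1(W_k)\to1/2$ in probability.

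(iii) *(SFT)* Sampled SFT with a balanced teacher has expected forgetting at most $C(1+|\mu_1|)\sqrt{\eta\tau_k}$ for every $k$, with $C$ independent of $\mu_1$. In both cases of (ii), this bound is $\eta^{1/2-o(1)}$.

The proof is in Appendix C.4.

**Remark 1 (Off-axis energy).** For exact per-prompt gradients from $W=0$, Theorem 4(i) of Liang et al. bounds the expected squared off-axis norm by $O(\eta\tau)$. In the range of part (i) above, equation (C.10) shows that this quantity is at least $c\eta e^{m\gamma_k}=\eta\exp(\Theta(\tau_k^{1/3}))$ for REINFORCE.

## 4 Conclusion

In this model, the zero forgetting of RFT occurs along an unstable trajectory. The optimal guarantee near that trajectory is inverse-logarithmic in the initial asymmetry. An arbitrarily small asymmetry can reverse the comparison with SFT, and so can on-policy sampling noise.

**Limitations.** Theorem 2(ii) is a worst-case construction within $\mathcal H$. For generic perturbations and for sampling noise, we analyze only the growth phase and do not claim that the exponent $2$ is optimal. Errors refer to greedy decoding, and there is no KL penalty. The results are asymptotic, and we report no experiments.

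## A Literature Review

**Symmetry breaking among correct answers.** Sinha et al. (2026) and Lochab et al. (2026) analyze collapse among equally rewarded outcomes. Closest to Theorem 1(i), Li et al. (2026) identify a linearly unstable within-class mode under shared parameters. These analyses concern the distribution over equally rewarded outputs. We quantify the resulting *semantic* error and follow it beyond the linear regime.

**Forgetting under RFT.** Shen et al. (2026) document forgetting during RL on a fixed dataset. Joshi et al. (2026) find that SFT forgets much less when it is tuned for retention. Theorems 3 and 4 prove reversals in the model of Liang et al.

**One-third laws.** Kühn et al. (2026) obtain $\tau^{1/3}$ margin growth through a boundary-layer rescaling, which we also use. Their $\tau^{-1/3}$ classification error is sustained by gradient noise and disappears under population updates. The error in Theorem 2 is deterministic.

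**Techniques.** Our normalized gain is modeled on the normalized margin of Lyu and Li (2020), and (C.6) is a Łojasiewicz-type inequality. Theorem 4 follows the classical picture of small-noise escape from an unstable state (Kifer, 1981). The class–style split of $F$ and the comparator argument in Appendix C.3 come from Appendix D.2 of Liang et al.

## B Supporting lemmas

Define
$$\Omega_W(\xi)=\max_{a\in\mathcal A_1}\langle\mathbf w_a,\xi\rangle-\max_{a\in\mathcal A_0}\langle\mathbf w_a,\xi\rangle .$$
It satisfies $|\Omega_W-\Omega_{W'}|\le2\|W-W'\|\,|\xi|$.

**Lemma B.1 (Error geometry).**

(a) Suppose $0<\gamma_-\le\langle\mathbf w_a-\mathbf w_{a'},u\rangle\le\gamma_+$ for all $a\in\mathcal A_1$ and $a'\in\mathcal A_0$. Then
$$\mathbb E_t\Phi(|\Omega_W|/\gamma_+)-\tfrac12\ \le\ \mathcal L_t(W)\ \le\ \mathbb E_t\Phi(|\Omega_W|/\gamma_-)-\tfrac12\ \le\ \mathbb E_t|\Omega_W|/\gamma_- .$$

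(b) For every $W$, we have $\mathcal L_1(W)\le C\mathcal L_2(W)$ and $\mathcal L_2(W)\le2MJ(W)$.

*Proof.* (a) Fix $\xi$. The difference between the two best class scores is a piecewise linear function of $z$, with slopes in $[\gamma_-,\gamma_+]$ and value $\Omega_W(\xi)$ at zero. The misclassified values of $z$ lie between zero and its root. Integrate over $z$ and then over $\xi$.

(b) The error set is invariant under positive scaling. Under each task, $x/|x|$ has a continuous positive density on the sphere, so the ratio of these densities is bounded. This gives the first claim. On the error set the most likely token is wrong, so $1-P_\star\ge1/(2M)$. ∎

**Lemma B.2 (Smoothness and margin growth).**

(a) The Hessians of $J$ and $F$ have norm at most $1+m^2$, and $\nabla J$ is bounded.

(b) We have $\gamma_{k+1}-\gamma_k\asymp\eta\gamma_k^{-2}$ and $\gamma_k^3\asymp1+\tau_k$. Moreover, $\gamma_k^3/\tau_k\to C_M$ as $\tau_k\to\infty$, uniformly in $\eta$.

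(c) If $\gamma\ge\gamma_0$ and $\|X\|\le\min(1,\gamma_0/4)$, then $\|\nabla^3J(S(\gamma)+X)\|\le C/\gamma$.

*Proof.* (a) In a logit direction $h$ with $\pi$-mean $\bar h$, the second derivative of $P_\star$ is $\sum_a\pi_a(R(a,x)-P_\star)(h_a-\bar h)^2$. That of the cross-entropy is $\sum_a\pi_a(h_a-\bar h)^2$. Both are at most $|h|^2$ in absolute value, and $\mathbb E xx^\top\preceq(1+m^2)I$. Also $\|\nabla J\|\le\mathbb E|x|$.

(b) We have $\gamma^2g(\gamma)=\int|t|f(t)\phi(t/\gamma)\,dt$, which increases to $2\phi(0)\log2$. Insert this in (2) and sum the increments of $\gamma_k^3$.

(c) Here $|D_W-\gamma z|\le\gamma|z|/2+2|\xi|$. The $j$th derivative of $D_W$ in $W$ is $O(|x|^j)$, and $|\ell^{(j)}(t)|\le C_je^{-t}$. The third derivative of $J$ is therefore at most $C\,\mathbb E[|x|^3e^{-\gamma|z|/2+2|\xi|}]\le C/\gamma$. ∎

By (a), population RFT never increases $J$. Since $F$ is also convex, two standard facts about gradient descent apply to population SFT. Its update map is nonexpansive, and for every $W'$,
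$$F(W_k)-F(W')\le\|W_0-W'\|^2/(2\tau_k). \tag{B.1}$$

The next lemma uses Theorem 1(i), whose proof does not depend on it.

**Lemma B.3 (Validity of the linearization).** Let $W_{j+1}=W_j-\eta\nabla J(W_j)+\eta\Xi_j$ for arbitrary matrices $\Xi_j$. Put
$$X_j=W_j-S(\gamma_j),\qquad Y_0=X_0,\qquad Y_{j+1}=A_jY_j+\eta\Xi_j .$$
There is $c_*>0$ with the following property. If $\|Y_j\|\le\varrho\Gamma_j$ for $j\le k$ and $\varrho\Gamma_k\gamma_k\le c_*$, then
$$\|X_j-Y_j\|\le C\gamma_j(\varrho\Gamma_j)^2\le\varrho\Gamma_j\qquad(j\le k).$$

*Proof.* Induct on $j$. For $i<j$ we have $\|X_i\|\le2\varrho\Gamma_i$, so Lemma B.2(c) applies if $c_*$ is small. The Taylor remainder at step $i$ is at most $C\eta\|X_i\|^2/\gamma_i$, and later steps amplify it by at most $\Gamma_j/\Gamma_{i+1}$. Since $\eta\Gamma_i/\gamma_i^2\le C(\Gamma_{i+1}-\Gamma_i)$,
$$\|X_j-Y_j\|\le C\varrho^2\Gamma_j\sum_{i<j}\frac{\eta\Gamma_i}{\gamma_i}\le C\varrho^2\Gamma_j\gamma_j\sum_{i<j}(\Gamma_{i+1}-\Gamma_i)\le C\gamma_j(\varrho\Gamma_j)^2 .$$
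Taking $c_*\le1/C$ closes the induction. ∎

## C Proofs of the main results

### C.1 Proof of Theorem 1

**Part (i).** Let $X$ have style channel $\beta$, and let $h$ be its class-1 mean minus its class-0 mean. Then
$$D_{S(\gamma)+X}=\gamma z+\langle h,x\rangle+\frac1{2M}\sum_as_a\langle\beta_a,x\rangle^2+O(\|X\|^3|x|^3).$$
Parity in $z$ gives $\mathbb E[\operatorname{sign}(z)f(\gamma z)xx^\top]=mg(\gamma)(un^\top+nu^\top)$. Hence
$$\nabla^2J(S(\gamma))[X,X]=\mathbb E\bigl[\ell''(\gamma|z|)\langle h,x\rangle^2\bigr]-\frac{2mg(\gamma)}M\sum_as_a\langle\beta_a,u\rangle\langle\beta_a,n\rangle .$$

The first form is nonnegative, since $\ell''\ge0$ on $[0,\infty)$. It is diagonal in any orthonormal basis containing $u$ and $n$.

The second form has eigenvalue $-mg(\gamma)/M$ on $\mathcal U$ and eigenvalue $mg(\gamma)/M$ on the matrices with rows $v_a(n-s_au)$, $v\in\mathcal V$. It vanishes on the remaining style directions. By (2), $\eta mg(\gamma_k)/M=m(\gamma_{k+1}-\gamma_k)/2$. Together with Lemma B.2(a), this proves the spectral claims.

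Finally, Lemma B.2(b) gives $\sum_j(\gamma_{j+1}-\gamma_j)^2\le C\sum_j(\gamma_{j+1}-\gamma_j)\gamma_j^{-2}\le C$. Thus $\log\Gamma_k=m\gamma_k/2+O(1)$.

**Part (ii).** Part (i) and Lemma B.3, with $\Xi_j=0$, give $X_k=\varepsilon\Gamma_k(U(v)+o(1))$. By Lemma B.1(a), as $\varrho\downarrow0$,
$$\frac\gamma\varrho\,\mathcal L_1(S(\gamma)+\varrho X)=\phi(0)\,\mathbb E_1|\Omega_X|+o(1), \tag{C.1}$$
uniformly over $\gamma\ge\gamma_0$ and bounded $X$. Since $\phi(0)\mathbb E_1|\Omega_{U(v)}|=\mathcal E(v)$, the claim follows. ∎

### C.2 Proof of Theorem 2

**Part (i).** Let $k$ be the first index with $\Gamma_k\ge\varepsilon^{-1/2}$. Then $\gamma_k\asymp\log(1/\varepsilon)$, and Lemma B.3 gives $\|X_j\|\le C\sqrt\varepsilon$ for $j\le k$. At these steps $\mathcal L_1(W_j)\le C\sqrt\varepsilon$ by Lemma B.1(a). For $j\ge k$, Lemma B.1(b) and the monotonicity of $J$ give
$$\mathcal L_1(W_j)\le CJ(W_k)\le C\bigl(\mathbb E\,\ell(\gamma_k|z|)+\sqrt\varepsilon\bigr)\le C/\log(1/\varepsilon).$$

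**Part (ii).** We define a normalized gain over the symmetric policy and show that it reaches a constant independent of $\varepsilon$. We then show that it stays at that order, which forces a tilted boundary.

**Step 1: reduction to four coordinates.** The loss $J$ is invariant under common shifts of the rows, under permutations within classes, and under orthogonal maps fixing $u$ and $n$. Hence $\nabla J(W)\in\mathcal H$ for $W\in\mathcal H$, and the iterates remain in $\mathcal H$. Write
$$W=\frac s{\sqrt{2M}}(r\cos\theta\,u+b\,n)^\top+v_*(r\sin\theta\,u+\omega\,n)^\top,\qquad \nu=(b,\omega),\quad q=(\theta,b,\omega).$$
The coordinates $(r\cos\theta,r\sin\theta,b,\omega)$ are orthonormal.

Each step changes $\langle\mathbf w_a,u\rangle$ by $\eta\mathbb E[\pi_a(R(a,x)-P_\star)z]$. For $a\in\mathcal A_1$ the integrand is nonnegative, so these coefficients stay positive. Thus $\theta$ stays in
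$$\mathcal I=\{\theta\in[-\pi,\pi]:\ \cos\theta/\sqrt{2M}+v_{*,a}\sin\theta\ge0\ \text{ for all }a\in\mathcal A_1\}.$$
This is a compact subinterval of $(-\pi/2,\pi/2)$ with $0$ in its interior. On $\mathcal I$, all on-axis gaps between the classes lie in $[cr,2r]$.

Put $\kappa=\sqrt{2/M}$. For $\pm y>0$ we have $\Omega_W=d_\pm|y|$, where $d_\pm=\pm\kappa b+\max_{a\in\mathcal A_1}(\pm\omega v_{*,a})$. Since $d_++d_-\asymp|\omega|$, we get $|d_+|+|d_-|\asymp|\nu|$. Lemma B.1(a) now gives
$$\mathcal L_t(W)\asymp\min(1,|\nu|/r),\qquad t=1,2. \tag{C.2}$$

**Step 2: the normalized gain.** Let $\Lambda(t)=\log\bigl(M^{-1}\sum_{a\in\mathcal A_1}e^{v_{*,a}t}\bigr)$. Then $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)=1/M$, and all derivatives of positive order are bounded. Substituting $t=rz$ gives $J=r^{-1}\Psi(q;r^{-2})$, where
$$\Psi(q;\lambda)=\int_{\mathbb R}\phi(t\sqrt\lambda)\,\mathbb E\,\ell(\operatorname{sign}(t)D)\,dt,\qquad D=\kappa(t\cos\theta+by)+\Lambda(t\sin\theta+\omega y).$$
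Define the gain
$$G(q;\lambda)=\Psi(0;\lambda)-\Psi(q;\lambda),\qquad G_k=G(q_k;r_k^{-2}).$$

We always have $G\le\Psi(0;0)$. If $G(q;r^{-2})\ge0$, then $J\le\Psi(0;0)/r$. By (C.2) and Lemma B.1(b), there is therefore a constant $N$ such that, for large $r$, nonnegative gain implies $|\nu|\le N$.

On $\mathcal K=\mathcal I\times\{|\nu|\le N+1\}$ we have $\partial_tD\ge c$, so $\operatorname{sign}(t)D\ge c|t|-C|y|$. Every derivative of the integrand in $(q,\lambda)$ is thus bounded by a polynomial in $|t|,|y|$ times $e^{-c|t|+C|y|}$. It follows that $\Psi$ is smooth on $\mathcal K\times[0,1]$, with bounded derivatives and $\Psi\asymp1$. All estimates below are uniform in $\lambda\in[0,1]$.

**Step 3: two slices with no gain.** We claim that
$$G(0,\nu;\lambda)\le0\ \text{ for all }\nu,\qquad G(\theta,0;\lambda)\le0\ \text{ for }0\le\theta\in\mathcal I. \tag{C.3}$$
For $t,h\ge0$ we have $f(t-h)\ge f(t+h)$. Integrating in $h$ gives
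$$\ell(t+h)+\ell(t-h)\ge2\ell(t)\qquad(t\ge0,\ h\in\mathbb R).$$

Pairing $t$ with $-t$ shows that $\Upsilon(\nu):=-G(0,\nu;\lambda)=\mathbb E\,H(\kappa by+\Lambda(\omega y))$, where
$$H(h)=\int_0^\infty\phi(t\sqrt\lambda)\bigl[\ell(\kappa t+h)+\ell(\kappa t-h)-2\ell(\kappa t)\bigr]dt\ge0 .$$
This proves the first claim.

For the second, let $d=\sqrt{M/(M-1)}$. Then $\Lambda''(t)=d^2f(td+\log(M-1))$, so $\Lambda''(-t)\ge\Lambda''(t)$ for $t\ge0$. Integrating twice gives $\Lambda(-t)\ge\Lambda(t)$. For $t>0$, put $t_1=\kappa t\cos\theta$ and $t_2=t\sin\theta\ge0$. The paired integrand satisfies
$$\ell(t_1+\Lambda(t_2))+\ell(t_1-\Lambda(-t_2))\ge\ell(t_1+\Lambda(t_2))+\ell(t_1-\Lambda(t_2))\ge2\ell(t_1)\ge2\ell(\kappa t),$$
which proves the second claim.

**Step 4: a gradient inequality near the origin.** At $q=0$ we have $D_\theta=D_\omega=D_{\theta b}=0$, $D_{\theta\omega}=ty/M$, and $D_{\theta\theta}=-\kappa t+t^2/M$. Consequently
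$$G=\theta Q-\Upsilon,\qquad Q=A\omega-B\theta+O(|q|^2), \tag{C.4}$$
where $Q$ is smooth, $A=mI_\lambda/M$, $B=\kappa I_\lambda/2$, and $I_\lambda=\int\phi(t\sqrt\lambda)|t|f(\kappa t)\,dt\asymp1$.

The function $H$ is even, with $H(0)=0$, $H''(0)\asymp1$ and bounded fourth derivative. Its argument in $\Upsilon$ is $\kappa by+\omega^2y^2/(2M)+O(|\omega y|^3)$. Since $y$ and $y^2$ are linearly independent in $L^2$, for small $\nu$ we obtain
$$\Upsilon\asymp b^2+\omega^4,\qquad|\Upsilon_\omega|\le C|\omega|(|b|+\omega^2),\qquad|b|\le C(|\Upsilon_b|+\omega^2).$$
The second estimate uses $|H'(h)|\le C|h|$ and $|\Lambda'(t)|\le C|t|$. The third follows from $\Upsilon_b=\kappa^2H''(0)\mathbb E[y^2]\,b+O(\omega^2+|b|^3)$.

Fix a small $\delta_0>0$, and suppose that $|q|\le\delta_0$, $\theta>0$ and $G>0$. Absorbing the terms $\theta^3$ and $\theta b^2$ in (C.4) gives
$$G+c(\theta^2+b^2+\omega^4)\le\theta(A\omega+C\omega^2).$$
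It follows that
$$\omega>0,\qquad |q|\le C\omega,\qquad \omega^3\le C\theta,\qquad G\le C\theta\omega,\qquad -C\theta\le G_\theta\le C\omega, \tag{C.5}$$
where the last statement uses $G_\theta=A\omega-2B\theta+O(\omega^2)$.

Next, $G_\omega=\theta(A+O(|q|))-\Upsilon_\omega$ and $|\Upsilon_b|\le|G_b|+C\theta$. Therefore
$$A\theta/2\le|G_\omega|+C\omega(|G_b|+\theta+\omega^2),\qquad\text{so}\qquad\theta\le C(|\nabla_\nu G|+\omega^3).$$
The expansion of $G_\theta$ gives $\omega\le C(|G_\theta|+\theta)$. Absorbing $\omega^3$, we conclude that $\omega\le C(|G_\theta|+|\nabla_\nu G|)$.

For $r\ge1$, set $\mathcal D=G_\theta^2/r+r|\nabla_\nu G|^2$. We have shown that $\omega^2/r\le C\mathcal D$. Since $2\omega|\nabla_\nu G|\le\omega^2/r+r|\nabla_\nu G|^2$, we also have
$$G\le C(\omega|\nabla_\nu G|+\omega^4)\le C(\mathcal D+r^2\mathcal D^2).$$
Thus
$$\mathcal D\ge c\,\omega^2/r,\qquad \mathcal D\ge c\min\bigl(G,\sqrt G/r\bigr). \tag{C.6}$$

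**Step 5: one update.** Suppose that $G_k\ge0$ and $r=r_k\ge r_0$, for a large constant $r_0$. Write $\Delta$ for the change from step $k$ to step $k+1$. The radial component of $-\nabla J$ is $r^{-2}\Psi+2r^{-4}\Psi_\lambda\asymp r^{-2}$, and its tangential component is $r^{-2}G_\theta$. Converting the Euclidean step to polar coordinates gives
$$\Delta r\asymp\eta r^{-2},\qquad\Delta\theta=\chi_k\eta r^{-3}G_\theta\ \text{ with }\chi_k\in[\tfrac12,1],\qquad\Delta\nu=\eta r^{-1}\nabla_\nu G. \tag{C.7}$$
For large $r_0$, the step stays in $\mathcal K$ and $\Delta r\le1$.

At fixed $\lambda$, the first-order increase of $G$ is at least $\eta r^{-2}\mathcal D_k/2$. The Taylor remainder is at most $C|\Delta q|^2\le\eta r^{-2}\mathcal D_k/4$. Meanwhile, $\lambda=r^{-2}$ changes by $O(\eta r^{-5})$. Since $G$ and $\nabla_qG$ vanish at $q=0$ for every $\lambda$, we have $|G_\lambda|\le C|q|^2$ and $|q_{k+1}|\le C|q_k|$. Hence
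$$G_{k+1}-G_k\ge\tfrac14\eta r_k^{-2}\mathcal D_k-C\eta r_k^{-5}|q_k|^2. \tag{C.8}$$

The constants so far do not grow when $r_0$ is increased. We now choose, in order, a small $\delta>0$, a large $r_0$, a large $\bar\gamma$, and finally a small $\varepsilon$.

**Step 6: the gain becomes positive.** Let $k_1$ be the first index with $\gamma_{k_1}\ge\bar\gamma$, and put $\Gamma=\Gamma_{k_1}\asymp e^{m\bar\gamma/2}$. The projection of $V$ onto $\mathcal U$ is $c_Vv_*(u+n)^\top$ with $c_V>0$. By Theorem 1(i) and Lemma B.3,
$$\|X_{k_1}-\varepsilon c_V\Gamma v_*(u+n)^\top\|\le(\|V\|+1)\varepsilon$$
once $\varepsilon$ is small in terms of $\bar\gamma$.

For large $\bar\gamma$, at step $k_1$ we therefore have $r\ge r_0$ and
$$r\asymp\bar\gamma,\qquad\omega\asymp\varepsilon\Gamma,\qquad\theta\asymp\varepsilon\Gamma/\bar\gamma,\qquad|b|\le C\varepsilon .$$
By (C.4),
$$G_{k_1}\ge\varepsilon^2\bigl(c\Gamma^2/\bar\gamma-C\Gamma^2/\bar\gamma^2-C\bigr)-O_{\bar\gamma}(\varepsilon^3)\ge\varepsilon^2 .$$
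For small $\varepsilon$, we also have $|q_{k_1}|\le\delta_0$, $\theta_{k_1}^2\le\delta$ and $G_{k_1}<\delta$.

**Step 7: the gain reaches $\delta$.** Let $k_2\le\infty$ be the first index after $k_1$ with $G_{k_2}\ge\delta$. We show by induction that, from $k_1$ up to and including $k_2$,
$$\theta_k>0,\qquad G_k>0,\qquad|q_k|\le\delta_0,\qquad\theta_k^2\le\delta+C_1G_k,$$
where $C_1$ does not depend on $\delta$.

Assume this at some $k<k_2$. By (C.5), $|q_k|\le C\theta_k^{1/3}\le C\delta^{1/6}$, which is at most $\delta_0/2$ by our choice of $\delta$. Then (C.7) gives $|q_{k+1}|\le\delta_0$. By (C.5) and (C.6), the last term of (C.8) is at most $C\eta r_k^{-4}\mathcal D_k$, so
$$G_{k+1}-G_k\ge\tfrac18\eta r_k^{-2}\mathcal D_k\ge c\eta r_k^{-3}\omega_k^2 .$$
Equations (C.5) and (C.7) also give
$$\theta_{k+1}\ge(1-Cr_k^{-3})\theta_k>0,\qquad\theta_{k+1}^2-\theta_k^2\le C\eta r_k^{-3}\omega_k^2\le C_1(G_{k+1}-G_k).$$
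The last inequality fixes $C_1$ and closes the induction.

For $k_1\le k<k_2$, (C.6) and (C.7) now yield
$$G_{k+1}-G_k\ge c\,(r_{k+1}-r_k)\min\bigl(G_k,\sqrt{G_k}/r_k\bigr).$$
Since $r_k\sqrt{G_k}$ is increasing, there are two consecutive phases.

- While $r_k\sqrt{G_k}\le1$, each step increases $\log G_k$ by at least $c(r_{k+1}-r_k)$. Since $\varepsilon^2\le G_k\le C$, this phase increases $r$ by at most $C\log(1/\varepsilon)$.
- Afterwards, each step increases $\sqrt{G_k}$ by at least $c(r_{k+1}-r_k)/r_k\ge c\log(r_{k+1}/r_k)$. This phase multiplies $r$ by at most a constant.

Because $\Delta r\ge c\eta r^{-2}$, it follows that $k_2<\infty$ and $r_{k_2}\le C\log(1/\varepsilon)$.

**Step 8: the gain and the error persist.** As long as the gain is nonnegative, (C.7) and (C.8) bound its total decrease after $k_2$ by
$$C\sum_k\eta r_k^{-5}\le C\sum_kr_k^{-3}(r_{k+1}-r_k)\le Cr_0^{-2}\le\delta/2 .$$
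By induction, $G_k\ge\delta/2$ and $|\nu_k|\le N$ for all $k\ge k_2$.

Since $G$ is Lipschitz on $\mathcal K$, the first inequality of (C.3) gives $|\theta_k|\ge c\delta$. We have $\theta_{k_2}>0$ and $|\Delta\theta|\le Cr_0^{-3}<c\delta$, so $\theta_k$ stays positive. The second inequality of (C.3) then gives $|\nu_k|\ge c\delta$. By (C.2),
$$\mathcal L_1(W_k)\asymp1/r_k\qquad(k\ge k_2).$$

Finally, $r_{k+1}^3-r_k^3\asymp\eta$ for $k\ge k_1$, and $r_{k_1}^3\asymp1+\tau_{k_1}$. Hence $r_k^3\asymp1+\tau_k$ and $\tau_{k_2}\le C\log^3(1/\varepsilon)$, which proves (ii). ∎

### C.3 Proof of Theorem 3

The RFT estimates come from Theorem 2(ii), so it remains to bound SFT.

**Part (i).** Pair each $a\in\mathcal A_1$ with a token $a'\in\mathcal A_0$ of equal teacher probability. Swapping paired rows and reflecting $u\mapsto-u$ preserves both $F$ and $S(\gamma_0)$. The population SFT path $\bar W_k$ from $S(\gamma_0)$ therefore has paired rows with equal off-axis parts and on-axis coefficients $\pm\zeta_a$. In particular, $\Omega_{\bar W_k}=0$.

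By the same reflection, if $\zeta_a\ge0$ then
$$\mathbb E[z\pi_a]=\tfrac12\mathbb E[z(\pi_a-\pi_{a'})]=\tfrac12\mathbb E[(\pi_a+\pi_{a'})z\tanh(\zeta_az)]\le\zeta_a/2 .$$
The updated coefficient is thus at least $(1-\eta/2)\zeta_a+\eta\phi(0)\rho(a)$. Hence $\zeta_a\ge\min(\gamma_0/2,\,2\phi(0)\rho(a))>0$ at all times. It follows that, for every $W$ and $k$,
$$\mathcal L_1(W)\le C(1+|\mu_1|)\,\|W-\bar W_k\|, \tag{C.9}$$
with $C$ independent of $\mu_1$. Indeed, Lemma B.1(a) gives this at small distances, and it is trivial at larger ones. Nonexpansiveness gives $\|W_k-\bar W_k\|\le\varepsilon$, which proves (i).

**Part (ii).** We show that $\limsup_k\tau_k^{1/3}\mathcal L_1(W_k)\le Cd_\rho$. All constants below are uniform over teachers with $d_\rho\le1/(2M)$.

**Step 1: the style channel.** Write $F(W)=F_{\rm cl}(W)+F_{\rm st}(\beta)$, where $F_{\rm cl}=\mathbb E[-\log P_\star]$ and $F_{\rm st}$ is the cross-entropy within the correct class.

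For class logits $h$ summing to zero, that cross-entropy is at least $\max h-\sum_a\rho(a)h_a\ge\max_a|h_a|/(2M)$. Hence $F_{\rm st}(\beta)\ge c\|\beta\|$, while $F_{\rm st}(0)=\log M$. On the style space, the Hessian of $F_{\rm st}$ is continuous, positive definite and independent of $\rho$. Also $\|\nabla F_{\rm st}(0)\|\le Cd_\rho$. Strong convexity on a fixed ball shows that the unique minimizer satisfies $\|\beta^*\|\le Cd_\rho$.

For large $\gamma$, we have $F_{\rm cl}(S(\gamma)+\beta^*)\le\mathbb Ee^{-\gamma|z|+C|x|}\le C/\gamma$. Apply (B.1) to this comparator with $\gamma=\tau_k^{1/3}$. For large $k$,
$$F_{\rm cl}(W_k)+F_{\rm st}(\beta_k)-F_{\rm st}(\beta^*)\le C\tau_k^{-1/3}.$$
Therefore $\beta_k\to\beta^*$ and $\mathcal L_2(W_k)\le2MF_{\rm cl}(W_k)\to0$.

**Step 2: the margin.** Write the difference of the class means as $\alpha_ku+b_k$, with $b_k\perp u$. Its increment is $(2\eta/M)\mathbb E[(\mathbf 1\{z>0\}-P_1)x]$, so $\gamma_0\le\alpha_k\le\gamma_0+\tau_k$. Moreover,
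$$D_{W_k}=\alpha_kz+\langle b_k,\xi\rangle+h_k(x),$$
where $h_k(0)=0$ and $h_k$ is $2\|\beta_k\|$-Lipschitz.

The event $\{|z|\le\gamma_0/\alpha_k,\ |\xi|\le1,\ z\langle b_k,\xi\rangle\le0\}$ has probability at least $c/\alpha_k$. On it, $\operatorname{sign}(z)D_{W_k}\le C$ for large $k$. Thus $F_{\rm cl}(W_k)\ge c/\alpha_k$, and so $\alpha_k\ge c\tau_k^{1/3}$.

We also have $|b_k|\le\alpha_k$ for large $k$. Otherwise Lemma B.1(a) would keep $\mathcal L_2$ bounded away from zero along a subsequence.

**Step 3: the off-axis semantic channel.** Fix $B_0>2\|\beta^*\|$, and take $k$ large enough that $2\|\beta_k\|\le B_0\le\alpha_k/2$. Define $T(t)=\mathbb E_z\ell(-\alpha_kz-t)-1/2$.

For $\vartheta\in[0,1]$, the map $z\mapsto\alpha_kz+\langle b_k,\xi\rangle+\vartheta h_k(x)$ has slope at least $\alpha_k/2$. Interpolating in $\vartheta$ and using this map as the integration variable gives
$$\bigl|\mathbb E_zP_1-\tfrac12-T(\langle b_k,\xi\rangle)\bigr|\le\frac{2B_0}{\alpha_k}\sup_z\phi(z)(|z|+|\xi|)\le\frac{CB_0(1+|\xi|)}{\alpha_k}.$$

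We have $T(0)=0$ and $0<T'\le1/\alpha_k$, and $T'(t)\ge c/\alpha_k$ for $|t|\le\alpha_k$. Hence $\mathbb E[T(\langle b_k,\xi\rangle)\xi]=\Sigma_kb_k$, where on $u^\perp$
$$\frac c{\alpha_k}I\preceq\Sigma_k:=\mathbb E\Bigl[\frac{T(\langle b_k,\xi\rangle)}{\langle b_k,\xi\rangle}\xi\xi^\top\Bigr]\preceq\frac C{\alpha_k}I .$$
The ratio is read as $T'(0)$ at zero, and the lower bound comes from the event $|\xi|\le1$. For large $k$ we obtain
$$|b_{k+1}|\le(1-c\eta/\alpha_k)|b_k|+CB_0\eta/\alpha_k .$$
Since $\sum_k\eta/\alpha_k=\infty$, it follows that $\limsup_k|b_k|\le CB_0$. Let $B_0\downarrow2\|\beta^*\|$. The bound $\mathcal L_1(W_k)\le C(|b_k|+\|\beta_k\|)/\alpha_k$ from Lemma B.1(a) finishes the proof. ∎

### C.4 Proof of Theorem 4

**Step 1: reduction to a martingale.** Write (1) in the form of Lemma B.3. The $\Xi_j$ are martingale differences with bounded conditional fourth moments, because the gradient estimate has norm at most $\sqrt2|x|$. Put
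$$Z_k=\sum_{j<k}\sqrt\eta\,\Xi_j/\Gamma_{j+1}.$$
Since $\Gamma_j\ge c\exp(c\tau_j^{1/3})$, we have $\sum_j\eta\Gamma_{j+1}^{-2}\le C$. Doob's inequality gives $\sup_k\|Z_k\|=O_{\mathbb P}(1)$.

In the basis of Theorem 1(i), each coordinate of $Y_k/(\sqrt\eta\,\Gamma_k)$ is a weighted sum of the increments of the same coordinate of $(Z_j)$. The weight at index $j$ is a product over $j<i<k$ of factors in $[0,1]$, so the weights lie in $[0,1]$ and are nondecreasing in $j$. Summation by parts gives $\sup_k\|Y_k\|/\Gamma_k=O_{\mathbb P}(\sqrt\eta)$.

Under the hypotheses of (i), Lemma B.3 applies pathwise with probability tending to one. It yields
$$\|X_k-Y_k\|=o_{\mathbb P}(\sqrt\eta\,\Gamma_k),\qquad\max_{j\le k}\|X_j\|=o_{\mathbb P}(1).$$
The component of $Y_k$ in $\mathcal U^\perp$ has second moment at most $C\eta\tau_k=o(\eta\Gamma_k^2)$. Its component in $\mathcal U$ is $\sqrt\eta\,\Gamma_k$ times that of $Z_k$.

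**Step 2: the Gaussian limit.** We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Section 3.2). Suppose the conditional variances in a real martingale difference array sum to a constant $\sigma^2$ in probability, and the sum of the fourth moments tends to zero. Then the row sums converge to $N(0,\sigma^2)$.

Fix a unit vector $v\in\mathcal V$ and apply this to $\langle Z_k,U(v)\rangle$. The fourth moments sum to $O(\eta)$.

At $S(\gamma)$, a sampled action $a$ contributes $R(a,x)v_a(y+|z|)/\sqrt2$ in the direction $U(v)$. This has mean zero given $x$. The average over $K$ actions therefore has variance
$$\frac1{4MK}\,\mathbb E\bigl[\ell(-\gamma|z|)(y+|z|)^2\bigr].$$
The corresponding variance at a general $W$ is bounded and continuous in $W$.

On bounded time intervals, $X_j\to0$ uniformly in probability. There $\gamma_j$ converges to the solution of $\dot\gamma=2g(\gamma)/M$, and $\Gamma_j$ converges to $e^{m(\gamma-\gamma_0)/2}$. Later times contribute a uniformly small tail, by the lower bound on $\Gamma_j$. Changing variables from time to $\gamma$, the conditional variances sum to $\sigma_K^2$ in the limit. The Cramér–Wold device and Step 1 give
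$$\frac{X_k}{\sqrt\eta\,\Gamma_k}\ \xrightarrow{\ d\ }\ \sigma_KU(Z). \tag{C.10}$$

Together with (C.1), this proves the limit law. The restrictions of $Z$ to the two classes are independent, and their maxima and minima have no atoms. Hence $\Omega_{U(Z)}(\pm n)\ne0$ and $\mathcal E(Z)>0$ almost surely. This proves (i).

**Step 3: the size of the forgetting.** Put $L=\log(1/\eta)$, and let $k$ be the last index with $\sqrt\eta\,\Gamma_k\gamma_k\le L^{1-\alpha/2}$. The product $\Gamma_k\gamma_k$ changes by a bounded factor per step. Theorem 1(i) and Lemma B.2(b) therefore give
$$\gamma_k\sim\frac Lm,\qquad\tau_k\sim\frac{L^3}{C_Mm^3},\qquad\frac{\sqrt\eta\,\Gamma_k}{\gamma_k}\asymp L^{-1-\alpha/2}\gg L^{-\alpha}.$$
Part (i) now gives the first claim of (ii).

The training trajectory does not depend on $\mu_1$. If $\mu_1=\pm L^\alpha n$, then an independent old-task prompt has $\xi/L^\alpha\to\pm n$ in probability. By (C.10) and homogeneity, $|\Omega_{W_k}(\xi)|/\gamma_k\to\infty$ in probability. All on-axis gaps equal $\gamma_k+o_{\mathbb P}(1)$, so Lemma B.1(a) gives $\mathcal L_1(W_k)\to1/2$ in probability.

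**Step 4: sampled SFT.** A sampled SFT step is the nonexpansive population step plus conditionally centered noise of second moment at most $C\eta^2$. The expectation of $\|W_k-\bar W_k\|^2$ is therefore at most $Ck\eta^2=C\eta\tau_k$. Inequality (C.9) and Jensen's inequality prove (iii). ∎
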